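# When Stochastic Gradient Mean-Shift Finds the Wrong Mode

Claude

*Autonomous unpublished manuscript*

**Abstract**

Stochastic gradient Mean-Shift (SG-MS) moves a query towards a density mode in one pass over a data stream. We determine how often it selects a wrong mode. We take Gaussian weights of bandwidth $\sigma\to0$ and count the query as the first sample. The other samples are independent draws from a smooth positive Morse–Smale density on $\mathbb R^d$ whose gradient points inward outside a ball. Let a fixed query lie at distance $D>0$ from the basin of a mode, and put $L=(3D/2\sigma)^{2/3}$. We prove that SG-MS converges to that mode of the smoothed density with probability
$$\exp\Big(-(1+o(1))\,\frac{d+1}{e}\,L\,e^{L}\ln L\Big).$$
The density enters only through the Euclidean distance $D$. We also obtain the corresponding law for finite streams and the sharp stream length below which the error is impossible. Given an error, the iterate travels to the wrong basin along an asymptotically shortest straight segment.

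## 1. Introduction

Density-based clustering assigns each point to the mode reached from it by gradient ascent. Mean-Shift (MS) carries out this ascent on a kernel density estimate by repeatedly replacing a query with a weighted average of all the data. The statistical accuracy of this batch approach has been studied in [1][2].

Yuan and Li [15] proposed a one-pass version, stochastic gradient Mean-Shift (SG-MS). Each sample is weighted once, by its distance to the current iterate, and is then merged into a running average. They analyze convergence to stationarity and the speed near a mode. Whether the mode found is the *right* one is examined only by experiment. The question is a real one, since an unlucky beginning of the stream can carry the iterate into another basin, and later data will then keep it there.

In this paper we compute the probability of that error for Gaussian weights and small bandwidth $\sigma$, under the assumptions of Section 2.3.1. Let $D>0$ be the distance from the query to a given basin, and set
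$$L=\Big(\frac{3D}{2\sigma}\Big)^{2/3},\qquad M=2Le^{L-1},\qquad H_N=\ln\Big(\sigma^{-(d+1)/3}+\sigma^{-d-1/3}\frac MN\Big).\tag{1}$$
Fix $\varepsilon\in(0,1)$. For small $\sigma$, no stream of length $N\le(1-\varepsilon)M$ brings the iterate into the corresponding basin of the smoothed density. For $(1+\varepsilon)M\le N\le\infty$, a random stream does so with probability $\exp(-(1+o(1))MH_N)$.

The error is therefore doubly exponentially rare in $\sigma^{-2/3}$. The depth of the valley between the clusters does not affect even the leading constant. The proof explains the formula: $M$ is the least number of samples that can pull the iterate over a distance $D$, and $e^{-H_N}$ is roughly the chance of obtaining each of them in turn.

Section 2 describes the algorithm and proves this law. Section 3 applies it to the errors made in clustering a query. Section 4 concludes.

## 2. Mode Selection by Stochastic Gradient Mean-Shift

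### 2.1. Algorithm

Given a query $q\in\mathbb R^d$ and a stream $x_1,x_2,\dots$, put $y_0=q$, $S_0=1$ and
$$u_n=\frac{x_n-y_{n-1}}{\sigma},\quad w_n=e^{-|u_n|^2},\quad S_n=S_{n-1}+w_n,\quad y_n=y_{n-1}+\sigma\frac{w_nu_n}{S_n}.\tag{2}$$
This is Algorithm 1 of [15] with Gaussian weights, applied to the stream $q,x_1,x_2,\dots$. We put the query first because, with empty accumulators, the first update moves every query to the first sample.

Each step has length at most $\sigma$. Since $S_n\le2S_{n-1}$ and $w_n/(S_{n-1}S_n)=1/S_{n-1}-1/S_n$, every stream satisfies
$$\sum_{n>k}\frac{w_n}{S_{n-1}^2}\le\frac2{S_k}.\tag{3}$$

### 2.2. Relation to Stochastic Approximation

Iteration (2) is a stochastic approximation with a data-dependent learning rate. Schemes of this kind can converge to any attainable attractor with positive probability [3]. The closest quantitative results are the lock-in bounds of Borkar [4], Kamal [6], and Thoppe and Borkar [13]. These are one-sided, assume deterministic rates, and condition on the position at a late time. The unconditional probability of reaching a prescribed equilibrium is raised as a separate issue in [13].

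For bounded noise and rates $a_n$, the bound of [4] has the form $\exp(-c/\sum a_n^2)$. For steps of size $\sigma/n$, this is only singly exponential in $\sigma^{-2}$. The large deviation principle of [5] also concerns late iterates and deterministic rates. Our errors occur early and exploit the dependence of the rate on the data.

Three earlier ideas are relevant to the proof. Nelson and Joseph [9] and Kloft and Laskov [7] showed that $N$ adversarial points can drag a running mean with a hard acceptance window about $\ln N$ window radii. Proposition 1 is a Gaussian counterpart, in which the adversary must trade distance against weight. Doubly exponential tails are classical for independent sums such as $\sum\pm1/n$, see [8]. The comparison of late iterates with a flow, and the use of shadowing for this purpose, follow [3].

The "stochastic mean-shift" of [14] is a different algorithm, which updates randomly chosen points of a stored data set.

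### 2.3. Error Analysis

#### 2.3.1 Preliminaries

In probabilistic statements the $x_n$ are independent with density $f$, and $\mathcal F_n$ is generated by the first $n$ samples. We assume:

- $f$ is positive and of class $C^4$, and $f$ and its derivatives up to order four are bounded.
- There is $R_0$ such that $\langle x,\nabla f(x)\rangle<0$ for $|x|\ge R_0$.
- $f$ is Morse–Smale: its critical points are nondegenerate, and their stable and unstable manifolds under the gradient flow meet transversally.

The first two conditions hold for all finite Gaussian mixtures. Transversality is automatic when $d=1$.

The expected kernel density estimate is
$$f_\sigma(y)=\pi^{-d/2}\int e^{-|u|^2}f(y+\sigma u)\,du.$$
Put $b=\nabla\ln f$ and $b_\sigma=\nabla\ln f_\sigma$. By Taylor's formula, $b_\sigma-b=O(\sigma^2)$ in $C^1$ on compact sets.

Fix a mode $m$ of $f$, with basin $\Omega$ under the flow of $b$. For small $\sigma$, the function $f_\sigma$ has a mode $m_\sigma=m+O(\sigma^2)$, with basin $\Omega_\sigma$ under the flow of $b_\sigma$. Fix a query with $D=\operatorname{dist}(q,\Omega)>0$. The error events are
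$$E_N=\{y_N\in\Omega_\sigma\}\quad(N<\infty),\qquad E_\infty=\{y_n\to m_\sigma\}.$$

We use (1) with $M/\infty=0$, and write $a=D/\sigma=\frac23L^{3/2}$. Thus $\sqrt L\asymp\sigma^{-1/3}$, and $H_N\asymp\ln(1/\sigma)$ for $N\ge M$. For bounded $k$,
$$r=\sqrt{L-k}\quad\Longrightarrow\quad\tfrac23r^3+r=a+(1-k)\sqrt L+o(1).\tag{4}$$

Let $R=\max(R_0,|q|+D)+2$, $K=\{|x|\le R\}$ and $K'=\{|x|\le R+1\}$. Throughout, $\sigma$ is sufficiently small. Positive constants $c,C$ may change from line to line but do not depend on $\sigma$ or $N$. All $o(1)$ terms are uniform in $N$.

Almost surely, infinitely many samples fall in the unit ball. Hence $S_n\to\infty$ almost surely on the event that $(y_n)$ is bounded.

#### 2.3.2 On Worst-Case Displacement

We begin with an inequality that holds for every stream.

**Lemma 1.** *Let $\rho:[0,\infty)\to[0,\infty)$ be 1-Lipschitz, let $\theta>0$, and let $\nu_j$ be unit vectors. Put*
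$$\rho_j=\rho(\ln S_{j-1}),\qquad\psi_j=\frac{\theta w_j}{S_j}\big(\langle\nu_j,u_j\rangle-\rho_j\big).$$
*Then*
$$\frac1\sigma\sum_{j\le n}\langle\nu_j,y_j-y_{j-1}\rangle\le\frac1\theta\sum_{j\le n}\psi_j+\int_0^{\ln S_n}\rho(t)\,dt+1.$$

*Proof.* The left side equals $\theta^{-1}\sum\psi_j+\sum\rho_jw_j/S_j$. Let $\delta_j=\ln(S_j/S_{j-1})$, so that $w_j/S_j\le\delta_j\le w_j/S_{j-1}$. The Lipschitz condition gives
$$\rho_j\delta_j\le\int_{\ln S_{j-1}}^{\ln S_j}\rho(t)\,dt+\delta_j^2/2.$$
Finally, $\sum\delta_j^2\le2$ by (3). ∎

Define $A(r)=2re^{r^2+1}$ for $r>0$. Given a unit vector $\nu$ and a point with $\langle\nu,u\rangle\ge r$, write $u=(r+t/(2r))\nu+v$ with $t\ge0$ and $v\perp\nu$. Then $|u|^2\ge r^2+t+|v|^2$, and so
$$A(r)\,e^{-|u|^2}\big(\langle\nu,u\rangle-r\big)\le h(t,v):=te^{1-t-|v|^2}\le1.\tag{5}$$

**Proposition 1.** *For every stream, every finite $N$ and every $r>0$,*
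$$\frac{|y_N-q|}{\sigma}\le\frac23r^3+r+1+\frac N{A(r)}.$$

*Proof.* In Lemma 1 take $\theta=A(r)$ and $\rho(t)=A^{-1}(\theta e^{-t})$, and let every $\nu_j$ point along $y_N-q$. Since $(\ln A)'(s)=2s+1/s\ge1$, the function $\rho$ is 1-Lipschitz, and
$$\int_0^\infty\rho(t)\,dt=\int_0^rs(2s+1/s)\,ds=\tfrac23r^3+r.$$
Also $\theta/S_j\le A(\rho_j)$, so (5) gives $\psi_j\le1$. ∎

#### 2.3.3 On Early Excursions

The early phase ends at
$$\tau=\inf\{n:S_n\ge\sigma^{-6}e^L\}.$$
To control both the displacement and any detour during this phase, define
$$W=\sup_{i\le n\le\tau\wedge N}\big(|y_i-q|+|y_n-y_i|\big).$$

**Lemma 2.** *For $\kappa\in\{0,1\}$ and $M\le N\le\infty$,*
$$\mathbb P\big(W>D+\sigma(\kappa\sqrt L-1)\big)\le\exp\big(-(1+\kappa-o(1))MH_N\big).$$

*Proof.* **Choice of $\rho$.** Let $\Lambda=\sigma^{-d}M/N$ and $r_0=\sqrt{L-2}$. Let $r_*\ge3$ be a constant to be fixed below. For $s\ge r_*$ put
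$$z(s)=\ln(s^{d+1}+s\Lambda),\qquad B(s)=A(s)z(s),$$
and take
$$\theta=B(r_0),\qquad\rho(t)=B^{-1}\big(\max\{\theta e^{-t},B(r_*)\}\big).$$
Since $z(r_0)=H_N+O(1)$,
$$\theta\sqrt L=(1+o(1))MH_N.\tag{6}$$

We have $0\le sz'(s)\le d+1$ and $z(s)\ge(d+1)\ln s$. Therefore
$$1\le(\ln B)'(s)\le2s+\frac1s+\frac1{s\ln s}.$$
So $\rho$ is 1-Lipschitz. It reaches its final value $r_*$ at time $\ln(B(r_0)/B(r_*))\ge r_0^2-r_*^2$. For $n\le\tau$ we have $S_n\le\sigma^{-6}e^L+1$, and (4) gives
$$\int_0^{\ln S_n}\rho\le\frac23r_0^3+r_0+\int_3^{r_0}\frac{ds}{\ln s}+O\Big(\ln\frac1\sigma\Big)=a-(1-o(1))\sqrt L.\tag{7}$$

**One step.** We claim that if $y_{j-1}\in K$ and $\nu_j$ is $\mathcal F_{j-1}$-measurable, then
$$\mathbb E[e^{\psi_j}\mid\mathcal F_{j-1}]\le1+\sigma^d\Lambda.\tag{8}$$
Write $s=\rho_j\in[r_*,r_0]$, $S=S_{j-1}$, $z=z(s)$ and
$$\psi(u)=B(s)\frac{S}{S+e^{-|u|^2}}\,e^{-|u|^2}\big(\langle\nu_j,u\rangle-s\big).$$
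Then $\psi_j=\gamma\psi(u_j)$ with $\gamma=\theta/(SB(s))\le1$. By Jensen's inequality it suffices to prove (8) for $\psi(u_j)$. The conditional density of $u_j$ is $\sigma^df(y_{j-1}+\sigma u)$.

On the half-space $\langle\nu_j,u\rangle\ge s$, inequality (5) gives $\psi\le zh$. The Lebesgue integral of $e^\psi-1$ over this half-space is therefore at most
$$\frac{e^z}{2s}\,\omega(z)=\frac{s^d+\Lambda}2\,\omega(z),\qquad\omega(z)=\int_0^\infty\!\!\int_{\mathbb R^{d-1}}e^{-z}(e^{zh}-1)\,dv\,dt.$$
By convexity, the integrand of $\omega$ is at most the integrable function $h$. It tends to zero almost everywhere as $z\to\infty$, so $\omega(z)\to0$.

Off the half-space, $\psi\le0$. On the ball $|u|\le s/2$ we have $\psi\le-B(s)e^{-s^2/4}s/4\le-1$. On that ball also $f(y_{j-1}+\sigma u)\ge\min_{K'}f$, because $\sigma r_0\le1$. Hence
$$\mathbb E[e^{\psi(u_j)}\mid\mathcal F_{j-1}]-1\le\sigma^d\big(C\omega(z)(s^d+\Lambda)-cs^d\big),$$
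with $c,C$ independent of $r_*$. As $z\ge(d+1)\ln r_*$, a sufficiently large constant $r_*$ gives (8).

**Summation.** Let $\zeta$ be the first exit time from $K$. By (8), the process $\exp(\sum_{j\le n}\psi_j-n\sigma^d\Lambda)$, stopped at $\zeta$, is a supermartingale. Also $n\sigma^d\Lambda\le M$ for $n\le N$. Combine the maximal inequality for nonnegative supermartingales with Lemma 1, (6) and (7). For any predictable $(\nu_j)$, the event
$$\frac1\sigma\sum_{j\le n}\langle\nu_j,y_j-y_{j-1}\rangle\ge a+\kappa\sqrt L-7\quad\text{for some }n\le\tau\wedge N\wedge\zeta\tag{9}$$
then has probability at most $\exp(M-(1+\kappa-o(1))MH_N)$.

Suppose that $W$ exceeds the stated level, and choose a witnessing pair $i\le n$ with $n$ minimal. Then $y_0,\dots,y_n\in K$. In a fixed $\sigma$-net of $K$ of size $O(\sigma^{-d})$, choose $g,g'$ within $\sigma$ of $y_i,y_n$ respectively.

Let $\nu_j$ point along $g-q$ until the iterate first comes within $\sigma$ of $g$, and along $g'-g$ afterwards. A zero vector is given an arbitrary direction. For fixed $g,g'$ this rule is predictable, and
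$$\sum_{j\le n}\langle\nu_j,y_j-y_{j-1}\rangle\ge|g-q|+|g'-g|-3\sigma\ge|y_i-q|+|y_n-y_i|-6\sigma.$$
Thus (9) holds for one of $O(\sigma^{-2d})$ rules. A union bound finishes the proof, since $H_N\to\infty$. ∎

The next lemma gives a matching lower bound. At the same cost, the iterate can be delivered to a very small target.

**Lemma 3.** *Let $p=p(\sigma)$ satisfy $|p-q|=D+O(\sigma)$, and let*
$$\tau'=\inf\{n:|y_n-p|\le\sigma e^{-L/5},\ S_n\ge e^{L/2}\}.$$
*For fixed $\varepsilon>0$ and $(1+\varepsilon)M\le N\le\infty$,*
$$\mathbb P(\tau'<\infty,\ \tau'\le N)\ge\exp\big(-(1+o(1))MH_N\big).$$

*Proof.* Put $\eta=1/\ln L$, $r_1=\sqrt{L-1+\eta}$ and $\Theta=r_1e^{r_1^2}$. For $S\ge1$, let $r(S)>0$ solve $re^{r^2}=\Theta/S$. Thus $r(1)=r_1$. Call a sample *far* if $|u_n|>2\sqrt L$.

We divide the stream into rounds. A round begins at a state $(y,S)$ with
$$\ell:=|p-y|/\sigma>e^{-L/5},\qquad r:=r(S)\ge1.$$
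Let $\nu$ be the direction of $p-y$. The round *succeeds* if it consists of fewer than $J$ far samples followed by one sample whose $u_n$ lies in
$$Q=\{(r+t)\nu+v:\ 0\le t\le\eta/\sqrt L,\ v\perp\nu,\ |v|\le\eta\}.$$
The integer $J\le\sigma^{-d}$ is chosen below. Samples in $Q$ are not far.

**Effect of a successful round.** The far samples together change $S$ and $y/\sigma$ by $O(e^{-3L})$. The last sample has $|u|^2=r^2+O(\eta)$, so its weight satisfies $w/S=(1+O(\eta))r/\Theta$. This lies between $ce^{-L}/\sqrt L$ and $Ce^{-L}$. With primes marking the end of the round, we obtain
$$\delta:=\ln\frac{S'}S=(1+O(\eta))\frac r\Theta,\qquad\Delta:=\frac{y'-y}\sigma=\delta u+O(\sqrt Le^{-L}\delta).$$
Now $\ell'=|\ell\nu-\Delta|\le\ell-\langle\nu,\Delta\rangle+|\Delta|^2/(2\ell)$, and $|\Delta|^2/\ell=O(Le^{-4L/5}\delta)$. Hence $\ell-\ell'\ge(1-e^{-L/2})r\delta$.

The definition of $r(S)$ gives $\delta=\int_{r'}^r(2s+1/s)\,ds$. Consequently
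$$\ell-\ell'\ge(1-e^{-L/2})\int_{r'}^r(2s^2+1)\,ds,\qquad\frac{1-O(\eta)}\Theta\le\frac\delta r\le\int_{r'}^r(2+s^{-2})\,ds.\tag{10}$$

**Number of rounds.** Suppose that a run of successful rounds from the initial state ended with $r'<1$. By (10) and (4), it would have decreased $\ell$ by at least $a+\eta\sqrt L-O(1)$. This exceeds the initial value $a+O(1)$, which is impossible. So $r\ge1$ throughout.

Summing the second part of (10) now bounds the number of rounds in such a run by
$$M'=(1+C\eta)\Theta(2r_1+1)=(1+o(1))M.$$
Thus at most $M'$ consecutive successes produce $\ell\le e^{-L/5}$. In each round $|\Delta|\le(1+o(1))\sqrt L\,\delta$. At the end, therefore, $a-O(1)\le(1+o(1))\sqrt L\ln S$, which gives $S\ge e^{L/2}$.

**Probability.** Take $J=\lfloor\min\{N/M',\sigma^{-2d/3}\}\rfloor\ge1$. The successful rounds then use at most $N$ samples. During them the iterate stays within $D+1$ of $p$, and $f\ge c$ within $D+2$ of $p$.

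Given the past, a sample fails to be far with probability at most $C(\sigma\sqrt L)^d\le C\sigma^{2d/3}$. It falls in $Q$ with probability at least $c\eta^d\sigma^{d+1/3}$. So each round succeeds with conditional probability at least
$$\sum_{j<J}(1-C\sigma^{2d/3})^j\,c\eta^d\sigma^{d+1/3}\ge c\eta^dJ\sigma^{d+1/3}\ge c\eta^de^{-H_N}.$$
Raise this to the power $M'$ and use $\ln(1/\eta)=o(H_N)$. ∎

#### 2.3.4 On Late Iterates

It remains to show that the early phase decides the outcome. Basins may have cusps, and the iterate may linger near saddles, so a comparison over a bounded time is not enough.

Let $\Phi_t$ be the flow of $b_\sigma$, let $T_\sigma=\Phi_1$, and let $T$ be the time-one map of $b$. Both fields point strictly inward on $R-1\le|x|\le R+1$. So both flows preserve $K$ and $K'$ in forward time, and both maps send $K$ into $\{|x|\le R-c\}$. Moreover, $T_\sigma-T=O(\sigma^2)$ in $C^1(K)$.

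A *$\delta$-orbit* of $T$ is a sequence $(v_k)_{k\ge0}$ in $K$ with $|v_{k+1}-Tv_k|\le\delta$. We use the same term for $T_\sigma$.

The matrix $DT(m)=\exp(\nabla^2\ln f(m))$ has norm less than one. Fix a small closed ball $U\subset K$ about $m$ on which $T$ and $T_\sigma$ are contractions, uniformly in $\sigma$. Let $U'$ be the concentric ball of half the radius. Then $U\subset\Omega\cap\Omega_\sigma$. For small $\delta$, a $\delta$-orbit of $T_\sigma$ that enters $U$ stays there, and it converges to $m_\sigma$ if its errors tend to zero.

We use two published results on diffeomorphisms of a closed manifold.

- If the nonwandering set consists of finitely many hyperbolic fixed points, whose stable and unstable manifolds meet transversally, then the diffeomorphism is structurally stable [10].
- A structurally stable $T$ has a constant $C$ with two properties [11][12, Theorem 1 and Lemma 8]. First, every pseudo-orbit with sufficiently small error $\delta$ stays within $C\delta$ of a true orbit. Second, along any orbit $(p_k)$ and for any bounded $(\xi_k)$, the equation $\alpha_{k+1}=DT(p_k)\alpha_k+\xi_k$ has a solution with $\sup|\alpha_k|\le C\sup|\xi_k|$.

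**Lemma 4.** *(a) For small $\delta$ and every $\delta$-orbit $(v_k)$ of $T$, there is $v$ with $|T^kv-v_k|\le C\delta$ for all $k\ge0$.*

*(b) There are a point $p$ with $|p-q|=D+O(\sigma^2)$ and an integer $k=O(\ln(1/\sigma))$ such that $T_\sigma^kp\in U'$.*

*Proof.* (a) Outside $K'$, interpolate $b$ to the field $-x$ by a smooth convex combination. The resulting field extends to the sphere $\mathbb R^d\cup\{\infty\}$, with a hyperbolic source at $\infty$.

Along nonconstant orbits, $f$ increases in $K'$ and $|x|$ decreases where $|x|\ge R_0$. So the zeros of the field are the only nonwandering points. The unstable manifolds of the finite zeros lie in $K$, and that of $\infty$ is open, so transversality is preserved. The cited results thus apply to the time-one map. Extend $(v_k)$ backwards by a true orbit, and use the equivalence of the spherical and Euclidean metrics on $K'$.

(b) Choose $v\in\Omega$ with $|v-q|\le D+\sigma^2$. Let $V=\ln f$, and let $\mathcal C$ be the finite set of critical points. On $K$, nondegeneracy gives
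$$|b(x)|^2\ge c\operatorname{dist}(x,\mathcal C)^2,\qquad\operatorname{dist}(V(x),V(\mathcal C))\le C\operatorname{dist}(x,\mathcal C)^2.$$
Along the flow of $b$ we have $\dot V=|b|^2$. So the total time that the flow line of $v$ spends at distance at least $\sigma^2$ from $\mathcal C$ is at most
$$C\int_{V(K)}\frac{ds}{\sigma^4+\operatorname{dist}(s,V(\mathcal C))}=O(\ln(1/\sigma)).$$
By Gronwall's inequality there is $C_1$ such that a point at distance more than $C_1\sigma^2$ from $\mathcal C$ stays at distance at least $\sigma^2$ for one unit of time. Hence only $O(\ln(1/\sigma))$ of the points $T^jv$ lie outside the balls of radius $C_1\sigma^2$ about $\mathcal C$.

Go along the sequence $(T^jv)$. Whenever a term lies in one of these balls, other than the ball about $m$, delete the later terms up to and including the last one in that ball. What remains is an $O(\sigma^2)$-orbit that reaches the ball about $m$ in $k=O(\ln(1/\sigma))$ steps. By (a), there is a true orbit with $p_0=v+O(\sigma^2)$ and $p_k=m+O(\sigma^2)$. It lies in $\{|x|\le R-1\}$.

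The points $p_j+\alpha_j$, $0\le j\le k$, form an orbit of $T_\sigma$ exactly when $\mathcal L\alpha=\mathcal N(\alpha)$, where for $j<k$
$$(\mathcal L\alpha)_j=\alpha_{j+1}-DT(p_j)\alpha_j,\qquad\mathcal N(\alpha)_j=T_\sigma(p_j+\alpha_j)-Tp_j-DT(p_j)\alpha_j.$$
In the supremum norm, $\mathcal N(0)=O(\sigma^2)$, and $\mathcal N$ has Lipschitz constant $o(1)$ on $\|\alpha\|\le\sigma$. Start from $\alpha^0=0$ and successively solve
$$\mathcal L\alpha^1=\mathcal N(0),\qquad\mathcal L(\alpha^{i+1}-\alpha^i)=\mathcal N(\alpha^i)-\mathcal N(\alpha^{i-1}),$$
each time with the cited norm bound. The iterates converge geometrically to a solution of norm $O(\sigma^2)$. Take $p=p_0+\alpha_0$. ∎

**Lemma 5.** *There is $\lambda_0>0$ with the following property. Suppose that at a finite stopping time $n_0$ we have $y_{n_0}\in K$ and $1/S_{n_0}\le\lambda\le\lambda_0$. For $n\ge n_0$ put*
$$t_n=\frac{\sigma^2}2\ln\frac{S_n}{S_{n_0}},\qquad Y(t)=y_n\quad(t_n\le t<t_{n+1}).$$
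*With conditional probability at least $1-2d\exp(-\lambda^2S_{n_0}/32)$, we have $t_n\to\infty$ and $Y(k)\in K$ for all integers $k\ge0$, and the errors*
$$\sup_{0\le s\le1}|Y(k+s)-\Phi_sY(k)|$$
*are at most $C\lambda$ and tend to zero.*

*Proof.* Let $\zeta$ be the first exit time from $K'$ after $n_0$. For $n_0<n\le\zeta$ put
$$\mu_n=\frac\sigma2b_\sigma(y_{n-1}),\qquad\xi_n=\frac{w_n(u_n-\mu_n)}{S_{n-1}},$$
and put $\xi_n=0$ afterwards. Differentiating $\int e^{-|x-y|^2/\sigma^2}f(x)\,dx$ in $y$ shows that $\mathbb E[\xi_n\mid\mathcal F_{n-1}]=0$. Since $|\mu_n|\le1/3$, we also have $w_n|u_n-\mu_n|^2\le2/e+2/9<1$.

For a unit vector $\nu$ and a predictable $\beta\in(0,1/4]$, let
$$\chi=\beta w_n\langle\nu,u_n-\mu_n\rangle-4\beta^2w_n.$$
Then $|\chi|\le1/2$ and $\chi^2\le4\beta^2w_n$. From $e^\chi\le1+\chi+\chi^2$ we get $\mathbb E[e^\chi\mid\mathcal F_{n-1}]\le1$.

Take $\beta=\theta/S_{n-1}$ with $\theta=\lambda S_{n_0}/16$. By (3) and the maximal inequality, some partial sum of the $\langle\nu,\xi_n\rangle$ reaches $\lambda$ with conditional probability at most
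$$\exp(-\theta\lambda+8\theta^2/S_{n_0})=\exp(-\lambda^2S_{n_0}/32).$$
Exclude these events for the $2d$ signed coordinate directions. Note also that $\sum\xi_n$ converges almost surely, because $\sum|\xi_n|^2\le2$.

For $n_0<n\le\zeta$, iteration (2) reads
$$y_n-y_{n-1}=(t_n-t_{n-1})b_\sigma(y_{n-1})+\sigma\xi_n+O(w_n/S_{n-1}^2).$$
By (3), the function $Z(t)=Y(t)-Y(0)-\int_0^tb_\sigma(Y(s))\,ds$ is therefore $O(\lambda)$ up to and including the exit time.

If $Y(k)\in K$, Gronwall's inequality gives $|Y(k+s)-\Phi_sY(k)|\le C\lambda$ for $s\le1$ over the same range of times. For small $\lambda_0$ this excludes an exit during that interval and gives $Y(k+1)\in K$. By induction $\zeta=\infty$, and hence $t_n\to\infty$ almost surely. Finally, $Z(t)$ converges as $t\to\infty$, so the same Gronwall estimate shows that the errors tend to zero. ∎

We call the event of Lemma 5 *tracking*. On this event, for every $n\ge n_0$ and $k=\lfloor t_n\rfloor$, the sequence
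$$Y(0),\dots,Y(k),\ \Phi_{k+1-t_n}y_n,\ \Phi_{k+2-t_n}y_n,\dots\tag{11}$$
is an $O(\lambda)$-orbit of $T_\sigma$.

#### 2.3.5 On the Probability of a Wrong Mode

We can now prove the main result.

**Proposition 2.** *Under the assumptions of Section 2.3.1, fix $\varepsilon\in(0,1)$ and let $\sigma\to0$.*

*(i) For small $\sigma$ and $N\le(1-\varepsilon)M$, no stream gives $y_N\in\Omega_\sigma$.*

*(ii) Uniformly for $(1+\varepsilon)M\le N\le\infty$,*
$$-\ln\mathbb P(E_N)=(1+o(1))MH_N.$$
*In particular,*
$$-\ln\mathbb P(y_n\to m_\sigma)\sim\frac{d+1}e\,Le^L\ln L.$$

*Proof.* The $T_\sigma$-orbit of a point of $K\cap\Omega_\sigma$ is an $O(\sigma^2)$-orbit of $T$ converging to $m_\sigma$. The true orbit supplied by Lemma 4(a) enters $U$, so it starts in $\Omega$. Thus
$$\operatorname{dist}(y,\Omega)\le C\sigma^2\qquad(y\in K\cap\Omega_\sigma).\tag{12}$$

**Part (i).** Apply Proposition 1 with $r=\sqrt{L-2}$, for which $A(r)\sim M/\sqrt L$. By (4),
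$$|y_N-q|/\sigma\le a-(\varepsilon-o(1))\sqrt L.$$
Then (12) excludes $y_N\in\Omega_\sigma$.

**Upper bound on $\mathbb P(E_N)$.** When $\tau<\infty$ and $y_\tau\in K$, apply Lemma 5 at $\tau$ with $\lambda=\sigma^2$. Let $G$ be the event that these two conditions hold and tracking fails. Then
$$\mathbb P(G)\le2d\exp(-\sigma^{-2}e^L/32),\qquad\frac{\sigma^{-2}e^L}{MH_N}\to\infty.\tag{13}$$

We claim that, almost surely on $E_N\cap\{W\le D+1\}\cap G^c$,
$$\tau\wedge N<\infty\quad\text{and}\quad\operatorname{dist}(y_{\tau\wedge N},\Omega)\le C\sigma^2.\tag{14}$$
The iterates up to $\tau\wedge N$ lie in $K$. This gives finiteness, since bounded iterates have $S_n\to\infty$. If $N\le\tau$, the distance bound is (12). Otherwise $y_n\in\Omega_\sigma$ for some $n\ge\tau$. Then (11) is an $O(\sigma^2)$-orbit of $T$ from $y_\tau$ to $m_\sigma$, and the argument for (12) applies to it. This proves (14).

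It follows that $W\ge D-C\sigma^2>D-\sigma$ almost surely on $E_N\cap G^c$. Lemma 2 with $\kappa=0$, together with (13), gives $\mathbb P(E_N)\le\exp(-(1-o(1))MH_N)$.

**Lower bound on $\mathbb P(E_N)$.** Take $p$ and $k$ from Lemma 4(b), and consider the event of Lemma 3. Apply Lemma 5 at $\tau'$ with $\lambda=e^{-L/5}$. Since $\lambda^2S_{\tau'}\ge e^{L/10}$, tracking has conditional probability at least $1/2$.

After $k$ steps, any $O(\lambda)$-orbit of $T_\sigma$ starting at $y_{\tau'}$ is within
$$C^{k+1}\lambda=\sigma^{-O(1)}e^{-L/5}=o(1)$$
of $T_\sigma^kp\in U'$. It therefore enters $U$ and stays there. Applied to (11), this gives $y_n\in\Omega_\sigma$ for every $n\ge\tau'$. Applied to $(Y(j))_{j\ge0}$, whose errors tend to zero, it gives $y_n\to m_\sigma$. Hence
$$\mathbb P(E_N)\ge\tfrac12\exp(-(1+o(1))MH_N).$$

The last formula of the proposition follows from $H_\infty\sim\frac{d+1}2\ln L$. ∎

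The proposition separates three ranges of stream length. Below $M$ the error is impossible. For $N\sim M\sigma^{-\gamma}$ with $0<\gamma\le2d/3$, we have
$$-\ln\mathbb P(E_N)\sim(d+\tfrac13-\gamma)M\ln(1/\sigma),$$
so a longer stream makes the error *more* likely. Beyond $M\sigma^{-2d/3}$, further data leave the leading exponent unchanged.

### 2.4. A Numerical Example

Proposition 1 is non-asymptotic and can be evaluated at the data sizes used in [15]. For the toy set with $N=1{,}821$, the choice $r=2.1$ shows that one pass of (2) moves a query at most $11.3\sigma$. For a $481\times321$ image, the choice $r=2.9$ gives $22.4\sigma$. Both bounds hold whatever the data and their order. The $o(1)$ terms in our proof of Proposition 2 decay slowly, and we do not claim that its formula is accurate at these sizes.

## 3. Application to Clustering

In clustering, a query should receive the label of its own basin. We first bound all failures together, including failure to converge.

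**Proposition 3.** *Let $f$ satisfy the three assumptions of Section 2.3.1 and have at least two modes. Let $q$ lie in the basin $\Omega^0$ of a mode $m^0$. Put $D_0=\operatorname{dist}(q,\partial\Omega^0)$ and $L_0=(3D_0/2\sigma)^{2/3}$. Then, as $\sigma\to0$,*
$$-\ln\mathbb P(y_n\not\to m^0_\sigma)\ge(1-o(1))\frac{d+1}e\,L_0e^{L_0}\ln L_0.$$
*The two sides are asymptotically equal if the basin of another mode is at distance $D_0$ from $q$.*

*Proof.* Lemma 2 uses $D$ only as a positive number, so we may apply it with $D_0$ and $N=\infty$. Combine it with (13). Outside an event of the stated probability, $\tau$ is finite, $|y_\tau-q|\le D_0-\sigma$, and tracking holds with $\lambda=\sigma^2$.

The true orbit that shadows $(Y(k))$ then starts in $\Omega^0$ and converges to $m^0$. So $(Y(k))$ enters the contraction ball of $m^0$, and $y_n\to m^0_\sigma$. For the reverse inequality, apply Proposition 2 to the other mode. ∎

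Proposition 2 also identifies the wrong label. Suppose that one of the other basins is strictly nearest to $q$. Given convergence to a wrong mode, SG-MS selects the mode of that basin with probability tending to one. This holds even if another cluster lies beyond a much shallower valley. The next result describes the route taken.

**Proposition 4.** *In the setting of Proposition 2(ii), condition on $E_N$. With probability tending to one, the point $y_*=y_{\tau\wedge N}$ is defined and satisfies*
$$\operatorname{dist}(y_*,\Omega)\le C\sigma^2,\qquad|y_*-q|\le D+C\sigma^{2/3},$$
*and every earlier iterate lies within $C\sigma^{1/3}$ of the segment from $q$ to $y_*$.*

*Proof.* By Lemma 2 with $\kappa=1$, (13) and Proposition 2, the events $\{W>D+\sigma\sqrt L\}$ and $G$ have probability $o(\mathbb P(E_N))$. Outside them, (14) gives the first bound and $|y_*-q|\le W$ gives the second.

Since $|y_*-q|\ge D-C\sigma^2$, each earlier iterate satisfies
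$$|y_i-q|+|y_*-y_i|\le|y_*-q|+C\sigma^{2/3}.$$
This inequality defines an ellipsoid with foci $q$ and $y_*$, all of whose points lie within $C\sigma^{1/3}$ of the segment between them. ∎

A gradient diffusion with small constant noise typically leaves a basin through a saddle point. An erring run of SG-MS instead heads straight for a nearest point of the wrong basin.

## 4. Conclusion and Future Work

For Gaussian weights, a fixed query and small bandwidth, we have determined the probability that SG-MS selects a given wrong mode, including the leading constant of its logarithm. Under the assumptions of Section 2.3.1, that leading term depends only on the dimension, the bandwidth, the stream length and the distance to the wrong basin. The most likely error costs, to leading order, as much as a chance imitation of the shortest adversarial stream.

Three cases remain open. The first is that of queries within $O(\sigma)$ of a basin boundary, which we expect to dominate the error rate averaged over a data set. The second is that of densities that vanish between clusters, where the construction of Lemma 3 is unavailable. The third is the blurring method of [15], in which the data move between passes and are no longer independent.
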